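# Failure of positive definiteness in the distance cutoff incomplete Hessian and its effect on truncated Newton energy minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The local theory of the truncated incomplete Hessian Newton method (T-IHN) assumes that the incomplete Hessian is positive definite at the minimum point. We ask whether a distance cutoff produces such a matrix once its radius is large. Suppose that the energy is translation invariant and that the discarded pairs interact only through Coulomb terms and Lennard-Jones tails. We prove that the matrix is then not positive definite at any conformation. Under uniform packing, stiffness and dispersion bounds, its number of negative eigenvalues is proportional to the number $N$ of atoms. The usual correction of the diagonal blocks does not remove the difficulty. In every neutral crystal of point charges with a cubic cell, however stiff its bonds, the corrected matrix of a sufficiently large periodic sample has negative eigenvalues for a set of radii of density one. The proof shows that spherical Madelung sums tend to infinity in density. For the harmonic energy of a stiff rock salt model, T-IHN with the bonded preconditioner, exact line search and zero singularity tolerance can then have the convergence factor $1-O(N^{-2/3})$. A smooth cutoff of the same radius gives a small factor independent of $N$.

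**Keywords** Incomplete Hessian · Truncated Newton method · Distance cutoff · Earnshaw's theorem · Madelung sums

## 1 Introduction

The truncated incomplete Hessian Newton method (T-IHN) of Xie and Ni [19] replaces a dense Hessian $H(x)$ by a sparse matrix $M(x)$, while keeping the function and its gradient exact. Xie and Zarrouk [20] applied it to the problem

$$\min f(x),\qquad x=(X_1,\dots,X_N),\quad X_i\in R^3, \tag{1}$$

where $f$ is the potential energy of a molecule. They form $M$ by zeroing the $3\times3$ blocks of $H$ that belong to atoms more than a distance $\tau$ apart. Their global convergence theorem permits an indefinite $M$. Their theorems on the unit steplength and the Q-linear rate assume that $M$ is symmetric positive definite (SPD) at the minimum point $x^*$, and indefiniteness is regarded there as something that happens far from $x^*$.

The discarded blocks have size $O(\tau^{-3})$, so it is natural to expect this assumption to hold for large $\tau$, at least after the rigid motions are removed. To our knowledge, this expectation has not been examined. Zeroing entries can destroy the definiteness of a general matrix [8], but that does not decide the matter for molecular Hessians. Truncated conjugate gradients near nonisolated minima were analyzed in [12], where the negative eigenvalues disappear as the minimum is approached. Truncated molecular Hessians are also used with machine learned potentials, and their accuracy has been assessed numerically [10, 16].

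In this paper we show that the expectation fails, for two different reasons. The first is the harmonicity of $1/r$, which also underlies Earnshaw's theorem [6]. If the discarded pairs are nonbonded and lie in the tail of their Lennard-Jones potentials, then $M(x)$ is never SPD (Theorem 1). Under uniform bounds on the molecule, a fixed fraction of its eigenvalues is negative (Corollary 1).

This first obstruction suggests a standard remedy, which is to add the discarded blocks to the diagonal. It is called diagonal compensation in linear algebra [1], and it enforces the acoustic sum rule of lattice dynamics [3]. Our main result is that a second obstruction survives it. In large periodic samples of any neutral crystal of point charges, the compensated matrix has negative eigenvalues for a set of radii with bounded gaps (Theorem 2). If the cell is cubic, with any arrangement of charges inside it, this set has density one (Theorem 3).

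The second obstruction comes from the spherical partial sums $S(\tau)$ of the Madelung series. These sums are known to diverge for rock salt [4], and convergent modifications have been studied extensively [7, 15, 18]. For the related problem of lattice points in a ball, there are the omega theorems of Szegő and Tsang and the mean square theorem of Jarník (see [9, Sect. 2]), as well as mean square results for shifted centers [2]. Such results allow the large values to occur only at rare radii. We prove that $|S(\tau)|$ exceeds any given bound outside a set of density zero, for every neutral system of charges in a cubic cell.

Section 2 fixes the method and the matrices. Sections 3 and 4 treat finite molecules and crystals. Section 5 shows that a smooth cutoff keeps the Coulomb contribution bounded, and compares the two cutoffs within T-IHN on a rock salt model. Section 6 concludes.

## 2 The T-IHN method and its incomplete Hessian

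We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The number of negative eigenvalues of $M$ is $\nu(M)$. We set $r_{ij}=\|X_i-X_j\|$ and let $r_0>0$ be a lower bound for these distances when $i\ne j$. The letter $C$ denotes constants that may change from line to line.

T-IHN sets $x_{k+1}=x_k+\lambda_kp_k$. The direction $p_k$ is computed by the preconditioned conjugate gradient method (PCG) for $M_kp=-g_k$, started from zero, where $g_k$ is the gradient and $B_k$ is the preconditioner. PCG is stopped by a singularity test with tolerance $\delta$, a descent direction test, or a truncation test [20, Algorithm 1]. If one of the first two tests stops the first iteration, then $p_k=-g_k$. In particular,

$$(B_k^{-1}g_k)^TM_k(B_k^{-1}g_k)\le0\quad\Longrightarrow\quad p_k=-g_k. \tag{2}$$

If $M_k$ and $B_k$ are SPD, $\delta=0$ and $g_k\neq0$, then $p_k$ is a PCG iterate obtained after at least one step.

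For a finite molecule we take

$$f(x)=f_0(x)+\sum_{i<j}\phi_{ij}(X_i-X_j),\qquad \phi_{ij}(z)=\frac{c_{ij}q_iq_j}{\|z\|}-\frac{A_{ij}}{\|z\|^6}+\frac{A'_{ij}}{\|z\|^{12}}.$$

Here $A_{ij},A'_{ij}\ge0$, and the bonded energy $f_0$ is twice continuously differentiable and translation invariant. Given a symmetric pattern $P$ containing the diagonal, the incomplete Hessian has the blocks $M_{ij}=H_{ij}$ for $(i,j)\in P$ and $M_{ij}=0$ otherwise.

**Assumption 1** For each $(i,j)\notin P$, we have $\partial^2f_0/\partial X_i\partial X_j=0$ and $5A_{ij}r_{ij}^6\ge22A'_{ij}$.

The inequality holds once $r_{ij}$ is at least $1.15$ times the distance $(2A'_{ij}/A_{ij})^{1/6}$ of the Lennard-Jones minimum. That distance is a few angstroms, whereas the radii in [20] are 10 and 12 Å. The inequality also holds if the distant Lennard-Jones terms are omitted from $f$.

A *crystal* consists of atoms at $y_a+\Gamma$, $a=1,\dots,m$, where $\Gamma$ is a lattice with cell volume $V$ and the $y_a$ are distinct modulo $\Gamma$. We always assume that the charges $q_a$ sum to zero and are not all zero. The cell is *cubic* if $\Gamma$ is a multiple of $Z^3$.

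A periodic sample has $N=mL^3$ atoms, with displacements $u=(u_j)$ that are periodic under $L\Gamma$. Put

$$T(z)=\nabla^2\frac1{\|z\|}=\frac{3zz^T-\|z\|^2I}{\|z\|^5}.$$

Adding a discarded block to the diagonal amounts to removing that pair term from the Hessian altogether. Thus the compensated incomplete Hessian with cutoff function $w$ is $M^w_\tau=H_0+Z^w_\tau$, where $H_0$ is the non-Coulomb part and

$$u^TZ_\tau^wu=\frac12\sum_{i=1}^N\sum_{j\ne i}q_iq_j\,w(r_{ij}/\tau)\,(u_i-u_j)^TT(X_i-X_j)(u_i-u_j). \tag{3}$$

The index $j$ runs over the infinite crystal. For the sharp cutoff $w=1_{[0,1]}$ we write $M_\tau$ and $Z_\tau$.

Let $\Gamma^*=\{\xi:\xi\cdot\Gamma\subset2\pi Z\}$, and let $\mathcal B$ be its Voronoi cell at the origin. A *plane wave* is a displacement $u_j=ve^{\mathrm i\mathbf k\cdot X_j}$ with $\mathbf k\in L^{-1}\Gamma^*$.

**Assumption 2** The symmetric matrix $H_0$ commutes with the translations in $\Gamma$. There is a constant $K$, independent of $\tau$ and $L$, such that $u^*H_0u\le K\|\mathbf k\|^2\|u\|^2$ for all plane waves.

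Bonded terms of any fixed stiffness satisfy this assumption, because their Hessians are quadratic forms in the differences $u_i-u_j$, and $\|u_i-u_j\|\le\|\mathbf k\|r_{ij}\|v\|$. Lennard-Jones terms, whether complete or truncated as in (3), satisfy it because $\sum_jr_{ij}^{-6}$ converges.

## 3 Definiteness analysis for finite molecules

We begin with a lemma that converts a defect in the block row sums into many negative eigenvalues. Its proof is a trace version of the localization technique for Schrödinger operators [5].

**Lemma 1** *Let $M$ be a symmetric matrix with $3\times3$ blocks indexed by the atoms. Let $\Lambda,\ell>0$ satisfy $\sum_j\|M_{ij}\|\le\Lambda$ and $\sum_j\|M_{ij}\|r_{ij}^2\le\Lambda\ell^2$ for all $i$. Set*

$$D_i=\sum_jM_{ij},\qquad \omega=\frac1{3N}\sum_i\left(-\frac{\operatorname{tr}D_i}{\Lambda}+\frac{\|D_i\|_F^2}{\Lambda^2}\right).$$

*If $\omega>0$, then*

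$$\lambda_{\min}(M)\le-\frac{\Lambda\omega}2,\qquad \nu(M)\ge\frac34N\omega\left(1+\frac{7\ell}{r_0\sqrt\omega}\right)^{-3}. \tag{4}$$

*Proof* Let $Q=M-M^2/\Lambda$, and let $M_-\succeq0$ be the negative part of $M$. Since $\|M\|\le\Lambda$, we have $Q\succeq-2M_-$. Let $t_1,t_2,t_3$ be the vectors that move every atom by one unit along a coordinate axis. Then $\|t_a\|^2=N$ and

$$\sum_{i,j}\operatorname{tr}Q_{ij}=\sum_{a=1}^3t_a^TQt_a=-3N\Lambda\omega. \tag{5}$$

This proves the first inequality.

From $r_{ij}^2\le2r_{il}^2+2r_{lj}^2$ we get $\sum_j\|Q_{ij}\|r_{ij}^2\le5\Lambda\ell^2$. Take $R^2=10\ell^2/\omega$, and let $G$ be the positive semidefinite matrix with blocks $e^{-r_{ij}^2/R^2}I$. By (5) and $1-e^{-s}\le s$,

$$-2\Lambda\,\nu(M)\|G\|\le\operatorname{tr}(QG)\le-3N\Lambda\omega+\frac{15N\Lambda\ell^2}{R^2}=-\frac32N\Lambda\omega.$$

A ball of radius $r$ contains at most $(1+2r/r_0)^3$ atoms. Bounding $\|G\|$ by its largest row sum and using Minkowski's inequality, we find

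$$\|G\|\le\int_0^\infty\Big(1+\frac{2sR}{r_0}\Big)^32se^{-s^2}\,ds\le\Big(1+\frac{2.2R}{r_0}\Big)^3.$$

Since $2.2\sqrt{10}<7$, the second inequality follows. □

**Theorem 1** *At any conformation satisfying Assumption 1, the incomplete Hessian $M$ is not positive definite. If some block row sum $D_i$ is nonzero, then $M$ has negative eigenvalues and (4) holds. This is the case whenever the inequality in Assumption 1 is strict for one discarded pair.*

*Proof* Translation invariance gives $\sum_jH_{ij}=0$. For a discarded pair, $H_{ij}=-\nabla^2\phi_{ij}$. Hence $D_i=\sum_{j:(i,j)\notin P}\nabla^2\phi_{ij}$. In three dimensions $\Delta r^{-n}=n(n-1)r^{-n-2}$, so the Coulomb terms have zero trace and

$$\operatorname{tr}D_i=-\sum_{j:(i,j)\notin P}\left(\frac{30A_{ij}}{r_{ij}^8}-\frac{132A'_{ij}}{r_{ij}^{14}}\right)\le0. \tag{6}$$

Thus $\sum_at_a^TMt_a=\sum_i\operatorname{tr}D_i\le0$, and $M$ is not positive definite. If some $D_i\ne0$, then $\omega>0$ and Lemma 1 applies. □

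**Corollary 1** *Suppose that Assumption 1 holds and that $r_{ij}\le\tau$ on $P$. Suppose that $A_{ij}$, $A'_{ij}$ and the row sums of the block norms of $\nabla^2f_0$ are at most $K_0$. If $\sum_i\operatorname{tr}D_i\le-\eta N$ with $\eta>0$, then $\nu(M)\ge c_1N$, where $c_1>0$ depends only on $r_0,\tau,K_0,\eta$.*

*Proof* The $N\times N$ matrix $\overline M=(\operatorname{tr}M_{ij})$ is a sum of three principal submatrices of $M$, so $\nu(\overline M)\le3\nu(M)$. It contains no Coulomb term. Its absolute row sums are therefore bounded by a number $\Lambda$ depending only on $r_0$ and $K_0$. Apply Lemma 1 to the matrix with blocks $\overline M_{ij}I$, which has $3\nu(\overline M)$ negative eigenvalues. Here we can take $\ell=\tau$, and $\omega\ge\eta/\Lambda$. □

By (6), the last hypothesis holds if a fixed fraction of the atoms has a discarded partner within distance $2\tau$ for which $5A_{ij}r_{ij}^6-22A'_{ij}$ exceeds a fixed positive number.

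**Remark 1** Projecting out the rigid motions removes at most six negative eigenvalues. Moreover, suppose that $H\succeq0$, that $M$ is invertible, and that $\nu(M)>\dim\ker H$. Then $M^{-1}$ has a negative direction in the range of $H$. Hence $H^{1/2}M^{-1}H^{1/2}$ has a negative eigenvalue, and so does $M^{-1}H$. The iteration matrix $I-\lambda M^{-1}H$ of the untruncated method then has an eigenvalue greater than one for every $\lambda>0$ (compare [17]).

## 4 Definiteness analysis for crystals

The compensated matrix has $D_i=0$, so Lemma 1 does not apply to it. We call a radius $\tau$ *bad* if there is $c_\tau>0$ such that $\nu(M_\tau)\ge c_\tau N$ for all sufficiently large $L$. Bad radii are detected by the spherical Madelung sum

$$S(\tau)=\frac1m\sum_{a=1}^m\ \sum_{j:\,0<\|X_j-y_a\|\le\tau}\frac{q_aq_j}{\|X_j-y_a\|}.$$

**Lemma 2** *Under Assumption 2, every radius with $|S(\tau)|>15K$ is bad.*

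*Proof* For real unit vectors $\zeta,v$, and with $z=X_j-y_a$, define

$$J(\zeta,v)=\frac1m\sum_a\sum_{0<\|z\|\le\tau}q_aq_j(\zeta\cdot z)^2\,v^TT(z)v.$$

For the plane wave with polarization $v$ and $\mathbf k=s\zeta$, formula (3) gives

$$\frac{u^*Z_\tau u}{\|u\|^2}=\frac1m\sum_a\sum_{0<\|z\|\le\tau}q_aq_j(1-\cos\mathbf k\cdot z)\,v^TT(z)v=\frac{s^2}2J(\zeta,v)+O_\tau(s^4). \tag{7}$$

The average of $J(\zeta,\zeta)$ over the unit sphere is $(\frac35-\frac13)S(\tau)=\frac4{15}S(\tau)$. Since $T$ has zero trace, the values $J(\zeta,v)$ sum to zero as $v$ runs through an orthonormal basis containing $\zeta$. Hence, whatever the sign of $S(\tau)$, some pair satisfies

$$J(\zeta,v)\le-\tfrac2{15}|S(\tau)|<-2K. \tag{8}$$

It follows that $u^*M_\tau u<0$ for all admissible $\mathbf k$ in a nonempty open subset of $\mathcal B$ that does not depend on $L$. For large $L$, this subset contains at least $c_\tau N$ points of $L^{-1}\Gamma^*$. The corresponding waves are independent and mutually $M_\tau$-orthogonal, because $M_\tau$ commutes with lattice translations. □

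The next theorem holds for every lattice. It uses a radial form of Poisson summation, of the kind that goes back to Guinand (see [11]).

**Theorem 2** *For every crystal and every $E>0$, the set $\{\tau:S(\tau)<-E\}$ meets every sufficiently long interval in $(0,\infty)$. Under Assumption 2, so does the set of bad radii.*

*Proof* Let $\psi\ge0$ be smooth and even, with integral one and support in $(-\epsilon,\epsilon)$, where $\epsilon<r_0$. For $t>\epsilon$ put

$$F_t(z)=\frac1{\|z\|}\int_{-\|z\|}^{\|z\|}[\psi(\tau)-\psi(\tau-t)]\,d\tau.$$

This function is smooth and compactly supported, and $F_t(0)=2\psi(0)$. For $\|z\|\ge r_0$ it equals $\|z\|^{-1}\int_{\|z\|}^\infty\psi(\tau-t)\,d\tau$. With the convention $\hat F(\xi)=\int F(z)e^{-\mathrm i\xi\cdot z}dz$, a radial integration by parts gives

$$\hat F_t(\xi)=4\pi\|\xi\|^{-2}\hat\psi(\|\xi\|)\big(1-\cos(t\|\xi\|)\big).$$

Poisson summation and neutrality now yield

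$$m\int S(\tau)\psi(\tau-t)\,d\tau=-2\psi(0)\sum_aq_a^2+\frac1V\sum_{0\ne\xi\in\Gamma^*}\Big|\sum_aq_ae^{\mathrm i\xi\cdot y_a}\Big|^2\hat F_t(\xi).$$

The last term is an absolutely convergent trigonometric series in $t$, and this series vanishes at $t=0$. Being almost periodic, it is less than one on a set with bounded gaps. Choose $\psi$ with $2\psi(0)\sum_aq_a^2>mE+1$. Then each $t>\epsilon$ in that set lies within $\epsilon$ of a radius with $S(\tau)<-E$. The second statement follows from Lemma 2. □

We now turn to cubic cells, and scale so that $\Gamma=Z^3$. We shall study the increments of $S$ in the variable $s=\tau^2$. Write $e(s)=e^{2\pi\mathrm is}$ and

$$\sum\nolimits^\circ F(t)=\frac1m\sum_{a,b}q_aq_b\sum_{n\in Z^3}F(\|n+y_b-y_a\|^2).$$

For $h,s>0$ define the increment

$$G_h(s)=S(\sqrt{s+h})-S(\sqrt s)=\sum\nolimits^\circ t^{-1/2}1_{\{s<t\le s+h\}}.$$

We average over $s$ with the probability weights

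$$\langle F\rangle_Y=\frac4{Y^2}\int_0^\infty F(s)\,se^{-2s/Y}ds.$$

Let $\theta=c/d$ be a reduced fraction. The classical bound for quadratic Gauss sums gives $e(-\theta n^2)=\sum_{l\bmod d}\gamma_le(ln/d)$ for $n\in Z$, with $|\gamma_l|\le\sqrt{2/d}$. Therefore, for real $y$,

$$e(-\theta(n+y)^2)=e(-\theta y^2)\sum_{l\bmod d}\gamma_l\,e\big((l-2cy)n/d\big). \tag{9}$$

At most one term on the right is constant in $n$. Thus the mean value $\mu(\theta,y)$ of (9) over $n\in Z$ has modulus at most $\sqrt{2/d}$. Put

$$\sigma(\theta)=\frac1m\sum_{a,b}q_aq_b\prod_{j=1}^3\mu\big(\theta,(y_b-y_a)_j\big),\qquad \chi_h(\theta)=\int_0^he(\theta s)\,ds,\qquad a_h(\theta)=2\pi\sigma(\theta)\chi_h(\theta).$$

Then $|\sigma(c/d)|\le Cd^{-3/2}$, and $\sigma(0)=0$ by neutrality.

If $4\mid d$, replacing $n$ by $n+d/2$ shows that $\mu(1/d,y)=e(-y)\mu(1/d,y)$. Hence $\mu(1/d,y)=0$ unless $y\in Z$. For $y\in Z$, Gauss's formula gives $|\mu(1/d,y)|=\sqrt{2/d}$. Only the terms with $a=b$ therefore contribute to $\sigma(1/d)$, and

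$$|a_h(1/d)|=c_0\frac{|\sin(\pi h/d)|}{\sqrt d}\quad\text{for }4\mid d,\qquad c_0=\frac{2^{5/2}}m\sum_aq_a^2>0. \tag{10}$$

No arrangement of the charges can cancel these coefficients. The following lemma identifies the $a_h(\theta)$ as the complete set of Fourier coefficients of $G_h$. Its proof uses the circle method, as does Jarník's theorem.

**Lemma 3** *For fixed $h>0$ and rational $\theta$,*

$$\lim_{Y\to\infty}\langle G_h(s)e(-\theta s)\rangle_Y=a_h(\theta),\qquad \lim_{Y\to\infty}\langle G_h^2\rangle_Y=\sum_{\theta\in\mathbb Q}|a_h(\theta)|^2<\infty. \tag{11}$$

*For $h\ge2$, the last sum is at most $C\log h$.*

*Proof* We have $|\chi_h(c/d)|\le\min\{h,d/|c|\}$, and for $h\ge2$,

$$\sum_{d\ge1}d^{-3}\sum_{c\ge1}\min\{h,d/c\}^2\le C\sum_{d\ge1}d^{-3}\min\{d^2,hd\}\le C\log h. \tag{12}$$

The left side increases with $h$, so it is finite for every $h>0$. This proves the assertions about the size of the sum.

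For the first limit, integrate term by term. On $t-h\le s<t$ we have $se^{-2s/Y}=te^{-2t/Y}+O_h((1+t/Y)e^{-2t/Y})$. Hence

$$\langle G_h(s)e(-\theta s)\rangle_Y=\frac{4\chi_h(\theta)}{Y^2}\sum\nolimits^\circ t^{1/2}e^{-2t/Y}e(-\theta t)+O_h(Y^{-1}).$$

By (9), the main term is a finite combination of Riemann sums of mesh $Y^{-1/2}$ for $\int\|z\|e^{-2\|z\|^2}dz=\pi/2$, each twisted by a character of $Z^3$. A nontrivial character contributes $o(1)$, as one sees by shifting $n$ by a unit vector. The trivial characters give the limit $2\pi\sigma(\theta)\chi_h(\theta)$.

For the second limit, define on the real line

$$W(s)=\sum\nolimits^\circ e^{-t/Y}1_{\{s<t\le s+h\}},\qquad \Theta(\theta)=\sum\nolimits^\circ e^{-t/Y}e(-\theta t).$$

Plancherel's theorem gives $\int W^2ds=\int|\Theta\chi_h|^2d\theta$. By Dirichlet's approximation theorem, every real $\theta$ can be written as

$$\theta=\frac cd+\frac\lambda Y,\qquad d\le\sqrt Y,\quad|\lambda|\le\frac{\sqrt Y}d.$$

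We use the representation with the smallest $d$. For fixed $c/d$ and $\lambda$, this is the chosen representation once $Y$ is large.

Set $z=(1+2\pi\mathrm i\lambda)/Y$. Formula (9) and Poisson summation give

$$\sum_{n\in Z}e\Big(-\frac cd(n+y)^2\Big)e^{-z(n+y)^2}=\sqrt{\frac\pi z}\sum_{l\in Z}\gamma_l\,\epsilon_l\exp\Big(-\frac{\pi^2(l-2cy)^2}{d^2z}\Big), \tag{13}$$

where $\epsilon_l=e(-cy^2/d-(l-2cy)y/d)$. In our range, $\operatorname{Re}(1/(d^2z))\ge1/(1+4\pi^2)$. Multiplying three sums of the form (13), we obtain

$$|\Theta(c/d+\lambda/Y)|\le CY^{3/2}d^{-3/2}(1+|\lambda|)^{-3/2}.$$

For fixed $c/d$ and $\lambda$, only a term with $l=2cy$ can survive in (13) as $Y\to\infty$. Thus

$$Y^{-3/2}\Theta(c/d+\lambda/Y)\to\sigma(c/d)\Big(\frac\pi{1+2\pi\mathrm i\lambda}\Big)^{3/2}.$$

For $Y\ge4$ we have $|\theta|\ge|c|/(2d)$, so $|\chi_h(\theta)|\le\min\{h,d/|c|\}$. By (12), dominated convergence applies to the sum over $c/d$ and the integral over $\lambda$. Since $\int\pi^3(1+4\pi^2\lambda^2)^{-3/2}d\lambda=\pi^2$, we conclude that

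$$\frac4{Y^2}\int W^2ds\to\sum_{\theta\in\mathbb Q}|a_h(\theta)|^2.$$

It remains to compare $W$ with $G_h$. Let $W^+$ be defined like $W$ with the charges $|q_a|$. The same argument gives $\int(W^+)^2=O_h(Y^2)$. For $s\ge s_0>0$ and $Y\ge1$,

$$|\sqrt s\,e^{-s/Y}G_h(s)-W(s)|\le C_h(s_0^{-1}+Y^{-1})W^+(s).$$

The range $s<s_0$ contributes $o(1)$ to both normalized integrals. Letting $Y\to\infty$ and then $s_0\to\infty$ proves the second limit. □

**Lemma 4** *The sum of $(d_1d_2d_3d_4)^{-1/2}$ over the positive integer solutions of*

$$\frac1{d_1}+\frac1{d_2}=\frac1{d_3}+\frac1{d_4},\qquad\{d_1,d_2\}\ne\{d_3,d_4\},$$

*is finite.*

*Proof* By symmetry, let $d_1$ be the smallest of the four, with $Q\le d_1<2Q$ and $Q$ a power of two. Note that $d_1\ne d_3,d_4$. Fix $d_1$ and one other $d_j$. The remaining two numbers, taken with suitable signs, satisfy $1/u+1/v=c/d$ with $d=d_1d_j$ and $c\ne0$. This is equivalent to $(cu-d)(cv-d)=d^2$. By the divisor bound, there are $O_\epsilon(d^\epsilon)$ possibilities.

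Since $\min\{d_3,d_4\}<4Q$, there are $O_\epsilon(Q^{2+\epsilon})$ solutions in all. Those with $\max_jd_j>Q^{7/6}$ have weight at most $Q^{-25/12}$, and so contribute $O_\epsilon(Q^{-1/12+\epsilon})$.

For the other solutions, observe that $d_1\mid d_2d_3d_4$. Thus $\gcd(d_1,d_j)\ge Q^{1/3}$ for some $j\ne1$. The number of such pairs $(d_1,d_j)$ is at most

$$\sum_{l\ge Q^{1/3}}\frac{2Q}l\cdot\frac{Q^{7/6}}l=O(Q^{11/6}).$$

Each solution has weight at most $Q^{-2}$, so these contribute $O_\epsilon(Q^{-1/6+\epsilon})$. Taking $\epsilon<1/12$ and summing over $Q$ finishes the proof. □

We can now prove the main theorem. A set of radii has *density zero* if its Lebesgue measure in $[0,R]$ is $o(R)$. The argument combines a fourth moment estimate of Paley–Zygmund type with a zero-one argument modeled on the theory of cocycles [13].

**Theorem 3** *For every crystal with a cubic cell and every $E>0$, the set $\{\tau:|S(\tau)|\le E\}$ has density zero. Under Assumption 2, the bad radii therefore have density one, whatever the value of $K$.*

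*Proof* Let $\mathcal A_E=\{s>0:|S(\sqrt s)|\le E\}$. It suffices to prove that $\langle1_{\mathcal A_E}\rangle_Y\to0$. Indeed, $\mathcal A_E\cap[Y/4,Y]$ then has measure $o(Y)$. The corresponding radii in $[R/2,R]$ have measure $o(R)$, and we can sum over dyadic intervals.

Suppose that, for some $E$, these averages have a positive limit along a sequence $Y\to\infty$. Let $\langle\cdot\rangle$ be the limit of $\langle\cdot\rangle_Y$ along a free ultrafilter on this sequence, and write $\langle\mathcal A\rangle$ for $\langle1_{\mathcal A}\rangle$. This mean satisfies Hölder's inequality. It is translation invariant on bounded functions, since a fixed shift changes the weight by $O(1/Y)$ in $L^1$. Set

$$\eta=\sup_E\langle\mathcal A_E\rangle>0,\qquad\epsilon_E=\eta-\langle\mathcal A_E\rangle.$$

Then $\epsilon_E\to0$ as $E\to\infty$.

We first show that $\mathcal A_E$ is almost invariant under all shifts. Let $h>0$ and $E'>E$. If $s+h\in\mathcal A_E$ and $s\notin\mathcal A_{E'}$, then $|G_h(s)|>E'-E$. Hence

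$$\langle\mathcal A_E\cup(\mathcal A_E-h)\rangle\le\eta+\frac{\langle G_h^2\rangle}{(E'-E)^2}.$$

Letting $E'\to\infty$ bounds the left side by $\eta$. Consequently, for every $h>0$,

$$\langle\mathcal A_E\cap(\mathcal A_E-h)\rangle\ge\eta-2\epsilon_E,\qquad\langle\mathcal A_E\,\triangle\,(\mathcal A_E-h)\rangle\le2\epsilon_E. \tag{14}$$

For $\theta\ne0$, the shift $h=1/(2|\theta|)$ reverses the sign of $e(\theta s)$. Thus (14) gives $|\langle1_{\mathcal A_E}e(\theta s)\rangle|\le\epsilon_E$. It follows that

$$\lim_{E'\to\infty}\langle1_{\mathcal A_{E'}}F\rangle=\eta\langle F\rangle \tag{15}$$

for every trigonometric polynomial $F$.

We next choose a test function. For large $D$ and $h\in[D,2D]$, put

$$\Phi(s)=\sum_{d\le D,\ 4\mid d}a_h(1/d)\,e(s/d).$$

For $d\le D$, the average of $\sin^2(\pi h/d)$ over $h\in[D,2D]$ is at least $1/4$. By (10), we can therefore fix $h$ so that the first of the following bounds holds:

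$$\langle|\Phi|^2\rangle\ge C^{-1}\log D,\qquad\langle|\Phi|^4\rangle\le C\log^2D,\qquad\langle G_h^2\rangle\le C\log D. \tag{16}$$

To obtain the second, expand $|\Phi|^4$. The terms with $\{d_1,d_2\}=\{d_3,d_4\}$ contribute $O(\log^2D)$, and the others contribute $O(1)$ by Lemma 4. The third bound is part of Lemma 3.

By (11), $G_h$ is a mean square limit of the finite sums $\sum a_h(\theta)e(\theta s)$. Hence (15) extends to $F=G_h\overline\Phi$, whose mean is $\langle|\Phi|^2\rangle$. For $E'>E$, split $\mathcal A_{E'}$ into $\mathcal A_E\cap(\mathcal A_E-h)$ and the remainder. On the first set, $|G_h|\le2E$. The remainder has mean at most $2\epsilon_E$ by (14). Hölder's inequality and (15) give

$$\eta\langle|\Phi|^2\rangle\le2E\langle|\Phi|^2\rangle^{1/2}+(2\epsilon_E)^{1/4}\langle G_h^2\rangle^{1/2}\langle|\Phi|^4\rangle^{1/4}.$$

Divide by $\langle|\Phi|^2\rangle$ and let $D\to\infty$. By (16), we obtain $\eta\le C\epsilon_E^{1/4}$, with $C$ independent of $E$. Letting $E\to\infty$ gives $\eta=0$, a contradiction. The statement about bad radii follows from Lemma 2. □

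**Remark 2** The radius is fixed first, and the sample is then taken large, as is appropriate for a sparse matrix. Theorem 3 gives no rate for the density and does not classify any particular radius. For a given radius, Lemma 2 provides a sufficient condition involving only a finite sum.

## 5 Application in crystal energy minimization

In this section we show that the unbounded term in (7) is caused by the sharp edge of the cutoff. We then examine its effect on T-IHN.

Fix a smooth function $w$ with $w=1$ on $[0,\frac12]$ and $w=0$ on $[1,\infty)$. Choose $r_1$ so that the pairs with $r_{ij}\le r_1$ form a connected graph on the infinite crystal, and put

$$\mathcal N(u)=\sum_{i=1}^N\sum_{j:\,r_{ij}\le r_1}\|u_i-u_j\|^2.$$

**Theorem 4** *For every crystal there is a constant $K_1$, independent of $\tau$ and $L$, such that $|u^TZ^w_\tau u|\le K_1\mathcal N(u)$. For fixed $L$, the limit $Z_\infty=\lim_{\tau\to\infty}Z^w_\tau$ exists and does not depend on $w$.*

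*Proof* Both forms are block diagonalized by the waves $u_j=v_ae^{\mathrm i\mathbf k\cdot X_j}$ for $X_j\in y_a+\Gamma$, where $\mathbf k\in\mathcal B$. It is enough to treat one such wave. Set

$$\mathcal R=\|\mathbf k\|^2\sum_a\|v_a\|^2+\sum_a\|v_a-v_1\|^2.$$

Follow fixed paths in the graph from $y_a$ to its translates by a basis of $\Gamma$, and from $y_1$ to $y_a$. Summing differences along these paths gives $\mathcal R\le CL^{-3}\mathcal N(u)$.

We use the standard dyadic decomposition of a singular kernel [14]. Take a radial $\varphi\in C_c^\infty(R^3\setminus\{0\})$ with $\sum_{l\ge0}\varphi(2^{-l}z)=1$ for $\|z\|\ge r_0$. In (3) we may replace the weighted kernel by

$$T_\tau(z)=\sum_{l\ge0}\varphi(2^{-l}z)\,w(\|z\|/\tau)\,T(z).$$

By homogeneity, $\hat T_\tau(\xi)=\sum_l\Psi_l(2^l\xi)$, where $\Psi_l$ is the Fourier transform of $\varphi(z)w(2^l\|z\|/\tau)T(z)$. The $\Psi_l$ are bounded in the Schwartz class, uniformly in $l$ and $\tau$. They vanish at the origin because $T$ has zero mean on spheres. Summing over $l$ gives

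$$\|\hat T_\tau(\xi)\|\le C,\qquad\|\nabla^j\hat T_\tau(\xi)\|\le C\|\xi\|^{-4}\quad(\xi\ne0,\ j=0,1,2). \tag{17}$$

By Poisson summation,

$$L^{-3}u^*Z^w_\tau u=\frac1{2V}\sum_{\xi\in\Gamma^*}\sum_{a,b}q_aq_be^{\mathrm i\xi\cdot(y_b-y_a)}F_{ab}(\xi),$$

where

$$F_{ab}(\xi)=v_a^*\hat T_\tau(\xi)v_a+v_b^*\hat T_\tau(\xi)v_b-v_a^*\hat T_\tau(\xi-\mathbf k)v_b-v_b^*\hat T_\tau(\xi+\mathbf k)v_a.$$

The term $\xi=0$ equals $-V^{-1}p^*\hat T_\tau(\mathbf k)p$, where $p=\sum_aq_av_a=\sum_aq_a(v_a-v_1)$. It is therefore $O(\mathcal R)$.

For $\xi\ne0$ and $|s|\le1$, we have $\|\xi+s\mathbf k\|\ge\|\xi\|/2$. With $T'=\mathbf k\cdot\nabla\hat T_\tau(\xi)$, Taylor's formula gives

$$F_{ab}(\xi)=(v_a-v_b)^*\hat T_\tau(\xi)(v_a-v_b)+(v_a^*T'v_b-v_b^*T'v_a)+O(\|\xi\|^{-4}\mathcal R).$$

The middle term has modulus at most $2\|T'\|\|v_a\|\|v_a-v_b\|$. Hence $|F_{ab}(\xi)|\le C\|\xi\|^{-4}\mathcal R$ by (17), and summing over $\xi$ proves the bound.

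Finally, $\hat T_\tau$ converges pointwise as $\tau\to\infty$, and its limit does not depend on $w$. Dominated convergence gives the last statement. □

The matrix $Z_\infty$ is the full Coulomb Hessian of the sample, with periodic images summed over smoothed spheres. The full Hessian is $H=H_0+Z_\infty$.

Our model problem is rock salt. It has charges $q_n=(-1)^{n_1+n_2+n_3}$ at $n\in Z^3$, so that $\Gamma=2Z^3$ and $N=8L^3$. Unstretched springs of stiffness $\kappa$ join first and second neighbors. All the matrices then commute with integer translations and with the symmetries of the cube. They act on plane waves through real symmetric $3\times3$ symbols that are even in $\mathbf k$. In particular,

$$H_0(\mathbf k)=\kappa\sum_{\|n\|^2\in\{1,2\}}(1-\cos\mathbf k\cdot n)\frac{nn^T}{\|n\|^2}.$$

Cubic symmetry gives $\sum_{\|n\|=r}q_nT(n)=0$ for every $r>0$. Diagonal compensation therefore changes nothing in this model. With periodic images counted as separate atoms, $M_\tau$ is exactly the cutoff matrix of [20].

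We minimize the harmonic energy $f(x)=\frac12x^THx$ over displacements with zero mean. T-IHN is run with the bonded preconditioner $B=H_0$, exact line search and $\delta=0$. The truncation parameters are arbitrary.

**Theorem 5** *Let $0<\epsilon\le1/10$. For every sufficiently large $\kappa$, the Hessian $H$ is SPD on the displacements with zero mean for all $L$, and the following statements hold.*

(a) *With the smooth cutoff, $f(x_{k+1})\le18\epsilon^2f(x_k)$ for every $\tau$, every $L$ and every initial guess.*

(b) *With the sharp cutoff, for each $\tau$ in a set of density one and all sufficiently large $L$, there is an initial guess $x_0\ne0$ such that*

$$p_k=-g_k\quad\text{and}\quad f(x_{k+1})\ge(1-CN^{-2/3})f(x_k)\qquad\text{for all }k\ge0.$$

*Here $C$ is an absolute constant.*

*Proof* We first check that

$$C^{-1}\kappa\|\mathbf k\|^2I\preceq H_0(\mathbf k)\preceq C\kappa\|\mathbf k\|^2I\qquad\text{on }[-\pi,\pi]^3. \tag{18}$$

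The upper bound is immediate, and it gives Assumption 2. Let $e_1,e_2,e_3$ be the coordinate vectors. The quadratic form $n\mapsto(\mathbf k\cdot n)(v\cdot n)$ vanishes at all $e_a$ and $e_a+e_b$ only if $\mathbf k=0$ or $v=0$. Taylor expansion therefore gives the lower bound near $\mathbf k=0$.

If, say, $\mathbf k\cdot e_1\notin2\pi Z$, then for $b=2,3$ at least one of $\mathbf k\cdot e_b$ and $\mathbf k\cdot(e_1+e_b)$ is also outside $2\pi Z$. The vectors with positive coefficients in $H_0(\mathbf k)$ then span $R^3$. Compactness completes the proof of (18).

By (18) and Theorem 4, for large $\kappa$ both $H$ and $M=M^w_\tau$ lie between $(1-\epsilon)H_0$ and $(1+\epsilon)H_0$, for all $\tau$ and $L$. In particular, both are SPD on the displacements with zero mean.

*Proof of (a)* Write $\|x\|_M^2=x^TMx$ and $\varrho=2\epsilon/(1-\epsilon)$. Since $g=Hx$, we have $\|x-M^{-1}g\|_M\le\varrho\|x\|_M$. The PCG iterate $p$ minimizes the $M$-norm of the error over a space containing $-B^{-1}g$. Hence $\|p+M^{-1}g\|_M\le\epsilon\|M^{-1}g\|_M$, and

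$$\|x+p\|_M\le(\varrho+\epsilon+\epsilon\varrho)\|x\|_M.$$

Passing to the $H$-norm gives

$$f(x+p)\le(1+\varrho)^2(\varrho+\epsilon+\epsilon\varrho)^2f(x)\le18\epsilon^2f(x).$$

Exact line search does at least as well as this unit step.

*Proof of (b)* By Theorem 3, the radii with $|S(\tau)|>15K$ have density one. Fix such a radius. With sums over $0<\|n\|\le\tau$, set

$$S_1=\sum q_n\frac{n_1^4}{\|n\|^5},\qquad S_2=\sum q_n\frac{n_1^2n_2^2}{\|n\|^5}.$$

For $\zeta_1=(1,0,0)$ and $\zeta_2=(1,1,1)/\sqrt3$, cubic symmetry gives $J(\zeta_1,\zeta_1)=2S_1-2S_2$ and $J(\zeta_2,\zeta_2)=4S_2$. Therefore

$$S(\tau)=3S_1+6S_2=\tfrac32J(\zeta_1,\zeta_1)+\tfrac94J(\zeta_2,\zeta_2).$$

One of these two directions, which we call $\zeta$, satisfies $|J(\zeta,\zeta)|\ge\frac4{15}|S(\tau)|$. As in Lemma 2, (8) then holds with $v=\zeta$ or with some $v\perp\zeta$. For $\mathbf k$ parallel to $\zeta$, every symbol commutes with a rotation of order four or three about $\zeta$. Thus $v$ is an eigenvector of every symbol.

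Take $\mathbf k=\frac\pi L(1,0,0)$ or $\frac\pi L(1,1,1)$, according to $\zeta$. Let $u^{(1)}$ and $u^{(2)}$ be the displacements $v\cos(\mathbf k\cdot n)$ and $(-1)^{n_1}e_1$, normalized to unit length. For $L\ge2$ they are orthogonal, have zero mean, and are common eigenvectors of $H$, $M_\tau$ and $B$. Denote the respective eigenvalues by $h_j$, $\mu_j$ and $b_j$.

By (7), (8) and (18), we have $\mu_1\le-c_\tau' L^{-2}$ for some $c_\tau'>0$ and all large $L$, while $0<b_1\le C\kappa L^{-2}$. The numbers $\mu_2$ and $b_2$ do not depend on $L$. Hence

$$\mu_1/b_1^2+\mu_2/b_2^2<0$$

for large $L$. By (2), T-IHN takes $p=-g$ whenever $g=s(u^{(1)}\pm u^{(2)})$ with $s\ne0$. The exact steplength is then $2/(h_1+h_2)$, and the next gradient is

$$s\,\frac{h_2-h_1}{h_2+h_1}\,\big(u^{(1)}\mp u^{(2)}\big).$$

Starting from $x_0=H^{-1}(u^{(1)}+u^{(2)})$, every iteration therefore multiplies $f$ by

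$$\Big(\frac{h_2-h_1}{h_2+h_1}\Big)^2\ge1-\frac{4h_1}{h_2}.$$

Finally, $h_1/h_2\le CL^{-2}$ by (18) and the comparison of $H$ with $H_0$. Since $N=8L^3$, this proves (b). □

## 6 Conclusion

A large cutoff radius does not ensure a positive definite incomplete Hessian. Under Assumption 1, the matrix obtained by zeroing distant blocks is never positive definite, so the local theorems of [20] do not apply to it. After diagonal compensation, the matrix of a sufficiently large crystal with a cubic cell still has negative eigenvalues for a set of radii of density one. For the stiff rock salt model, a smooth cutoff restores a convergence factor independent of the size of the sample, without enlarging the sparsity pattern.

These results do not conflict with the global convergence theorem or the protein timings of [20]. Theorem 5(b) is a worst case statement for a harmonic model, and we have not measured how often such behavior occurs in simulations. It remains open whether a stiff crystal with a cubic cell has arbitrarily large radii that are not bad. It would also be useful to extend Theorem 4 to nonperiodic molecules made of neutral groups.

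## References

1. Axelsson, O., Kolotilina, L.: Diagonally compensated reduction and related preconditioning methods. Numer. Linear Algebra Appl. **1**, 155–177 (1994)
2. Bleher, P.M., Dyson, F.J.: Mean square limit for lattice points in a sphere. Acta Arith. **68**, 383–393 (1994)
3. Born, M., Huang, K.: Dynamical Theory of Crystal Lattices. Clarendon Press, Oxford (1954)
4. Borwein, D., Borwein, J.M., Taylor, K.F.: Convergence of lattice sums and Madelung's constant. J. Math. Phys. **26**, 2999–3009 (1985)
5. Cycon, H.L., Froese, R.G., Kirsch, W., Simon, B.: Schrödinger Operators. Springer, Berlin (1987)
6. Earnshaw, S.: On the nature of the molecular forces which regulate the constitution of the luminiferous ether. Trans. Camb. Philos. Soc. **7**, 97–112 (1842)
7. Galbally, B., Zelik, S.: Cesaro summation by spheres of lattice sums and Madelung constants. arXiv:2103.04358 (2021)
8. Guillot, D., Rajaratnam, B.: Retaining positive definiteness in thresholded matrices. Linear Algebra Appl. **436**, 4143–4160 (2012)
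9. Ivić, A., Krätzel, E., Kühleitner, M., Nowak, W.G.: Lattice points in large regions and related arithmetic functions: recent developments in a very classic topic. arXiv:math/0410522 (2004)
10. Langer, M.F., Hill, A., Ceriotti, M.: Truncated automatic sparse differentiation for machine learning interatomic potentials. arXiv:2609.20510 (2026)
11. Meyer, Y.: Measures with locally finite support and spectrum. Proc. Natl. Acad. Sci. USA **113**, 3152–3158 (2016)
12. Rebjock, Q., Boumal, N.: Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices. arXiv:2311.07404 (2023)
13. Schmidt, K.: Cocycles on Ergodic Transformation Groups. Macmillan, Delhi (1977)
14. Stein, E.M.: Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals. Princeton University Press, Princeton (1993)
15. Tan, C.W., Witt, W.C., Kozinsky, B.: Real-space electrostatic sums through truncation error analysis. arXiv:2611.23510 (2026)
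16. Thiede, L., Burger, A., Aspuru-Guzik, A.: Colour me shocked: exact molecular Hessians from local MLIPs in O(N) time using sparse differentiation! arXiv:2609.24720 (2026)
17. Wathen, A.: A note on indefinite matrix splitting and preconditioning. arXiv:2412.01554 (2024)
18. Wolf, D., Keblinski, P., Phillpot, S.R., Eggebrecht, J.: Exact method for the simulation of Coulombic systems by spherically truncated, pairwise $r^{-1}$ summation. J. Chem. Phys. **110**, 8254–8282 (1999)
19. Xie, D., Ni, Q.: An incomplete Hessian Newton minimization method and its application in a chemical database problem. Comput. Optim. Appl. **44**, 467–485 (2009)
20. Xie, D., Zarrouk, M.G.: Convergence analysis of truncated incomplete Hessian Newton minimization method and application in biomolecular potential energy minimization. Comput. Optim. Appl., doi:10.1007/s10589-009-9252-7 (2009)
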